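# Critical tolerances for the Augmented Lagrangian algorithm based on the Spectral Projected Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm `ALSPG` of Diniz-Ehrhardt, Gomes-Ruggiero, Martínez and Santos minimizes augmented Lagrangians on a convex set by the Spectral Projected Gradient method (`SPG`). Each subproblem stops when the projected gradient has norm at most $\varepsilon_k$, and the penalty parameter is multiplied by 10 when feasibility stalls. Regular feasible limit points are stationary whenever $\varepsilon_k\to0$. We determine, for two classes of problems, which tolerances $\varepsilon_k=\varepsilon_0\zeta^k$ allow regularity to be dropped. For feasible problems with affine equality constraints, stationarity is guaranteed if and only if $\zeta\le10^{-1/2}$. For constraints with Lipschitz derivatives, feasible limit points that satisfy an error bound are guaranteed to be KKT points if and only if $\zeta<10^{-2/3}$. The counterexamples are runs of the complete algorithm with a large initial penalty parameter. In particular, for each $\zeta\in(10^{-1/2},1)$ there is a convex minimization problem in three variables on which `ALSPG`, with safeguarded quadratic interpolation, converges to the feasible *maximizer* from an open set of initial points.

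**Key Words:** Augmented Lagrangian methods, projected gradients, stopping criteria, error bounds, counterexamples.

## 1 Introduction

Diniz-Ehrhardt, Gomes-Ruggiero, Martínez and Santos (Ref. 1) proposed the algorithm `ALSPG` for the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ \ x\in\Omega. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $\Omega$ is closed and convex. At outer iteration $k$, the method `SPG` (Ref. 2) is applied on $\Omega$ to

$$\mathcal L(x,\lambda^k,\rho_k)=f(x)+\langle\lambda^k,h(x)\rangle+\frac{\rho_k}{2}\|h(x)\|^2$$

until it finds a point $x^k$ with

$$\|P(x^k-\nabla\mathcal L(x^k,\lambda^k,\rho_k))-x^k\|\le\varepsilon_k, \tag{2}$$

where $P$ is the Euclidean projection on $\Omega$. For $\Omega$ defined by smooth convex inequalities, Theorem 4.2 of Ref. 1 says that a feasible limit point is a KKT point if it is regular, that is, if the gradients of all active constraints are linearly independent. The tolerances need only tend to zero.

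For related algorithms, regularity has since been weakened considerably. If the subproblems are stopped by approximate KKT conditions, constant positive linear dependence suffices (Ref. 3), and so do constant rank and quasinormality conditions adapted to $\Omega$ (Ref. 4). If all constraints are penalized and have locally Lipschitz derivatives, an error bound suffices (Ref. 5, 6). If the subproblems are solved to approximate global optimality, no constraint qualification is needed (Ref. 7, Chapter 5). One might therefore expect `ALSPG` to be correct under an error bound, or at least on convex problems.

We show that both expectations are false, and we find the accuracy that makes them true.

| Constraints | Sufficient accuracy | With $\varepsilon_k=\varepsilon_0\zeta^k$, failure is possible exactly when |
|---|---|---|
| $h$ affine, problem feasible | $\varepsilon_k=O(\rho_k^{-1/2})$ | $\zeta>10^{-1/2}$ |
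| $h'$ Lipschitz, error bound at a feasible limit point | $\varepsilon_k=o(\rho_k^{-2/3})$ | $\zeta\ge10^{-2/3}$ |

The closest earlier negative result that we know is due to Andreani, Haeser and Martínez (Ref. 8). They observed that a sequential optimality condition based on projection on the convex constraints can hold where the approximate KKT condition fails. That observation concerns arbitrary sequences of points and multipliers. Our examples obey the penalty rule, the warm start, the spectral step and the nonmonotone line search, for every memory length and every bounded choice of multipliers.

Sections 2 and 3 recall the algorithms. The sufficient conditions are proved in Section 4 and the counterexamples are built in Section 5. Section 6 discusses their scope.

## 2 The SPG method

The method minimizes a function $F$ on $\Omega$. Its parameters are an integer $M\ge1$, $\alpha\in(0,1)$ and $0<\sigma_{min}<\sigma_{max}$. An iteration starts from $x\in\Omega$ and $\sigma\in[\sigma_{min},\sigma_{max}]$. The first value of $\sigma$ is arbitrary in this interval.

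**Algorithm `SPG`**

**Step 1.** Set $d=P(x-\sigma\nabla F(x))-x$.

**Step 2.** Let $\phi$ be the largest value of $F$ at the last $M$ iterates of the present call, including $x$. Starting with $t=1$, replace $t$ by some $t_{new}\in[0.1t,0.9t]$ until

$$F(x+td)\le\phi+\alpha t\langle\nabla F(x),d\rangle. \tag{3}$$

**Step 3.** Put $s=td$ and $y=\nabla F(x+s)-\nabla F(x)$, and move to $x+s$. The new $\sigma$ is $\sigma_{max}$ if $\langle s,y\rangle\le0$. Otherwise it is the point of $[\sigma_{min},\sigma_{max}]$ nearest to $\langle s,s\rangle/\langle s,y\rangle$.

Ref. 1 leaves $t_{new}$ free. By the *interpolation rule* we mean the choice of the point of $[0.1t,0.9t]$ nearest to the minimizer of the parabola that interpolates $F(x)$, $\langle\nabla F(x),d\rangle$ and $F(x+td)$.

## 3 The Augmented Lagrangian Algorithm

The data are $x^0\in\Omega$, $\rho_1>0$, $L>0$, a vector $\lambda^1$ with $\|\lambda^1\|\le L$, and positive sequences $\varepsilon_k\to0$ and $\eta_k\to0$. Outer iteration $k\ge1$ is as follows.

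**Algorithm `ALSPG`**

**Step 1.** Apply `SPG` to $\mathcal L(\cdot,\lambda^k,\rho_k)$, starting at $x^{k-1}$. Let $x^k$ be the first iterate, possibly the initial one, that satisfies (2).

**Step 2.** Choose any $\lambda^{k+1}$ with $\|\lambda^{k+1}\|\le L$.

**Step 3.** Set $\rho_{k+1}=\rho_k$ if

$$\|h(x^k)\|_\infty\le\max\{0.1\|h(x^{k-1})\|_\infty,\ \eta_k\}, \tag{4}$$

and $\rho_{k+1}=10\rho_k$ otherwise.

We write $S$ for the feasible set of (1) and $N(x)$ for the normal cone of $\Omega$ at $x$. A point $x^*\in S$ is a *KKT point* if $-\nabla f(x^*)-h'(x^*)^T\mu\in N(x^*)$ for some $\mu$. When $h$ is affine, we call $x^*\in S$ *stationary* if $\langle\nabla f(x^*),z-x^*\rangle\ge0$ for all $z\in S$. If $f$ is also convex, this means that $x^*$ solves (1).

## 4 Global Convergence without Regularity

The two theorems of this section hold for any inner solver that delivers $x^k\in\Omega$ satisfying (2). Define

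$$w^k=P(x^k-\nabla\mathcal L(x^k,\lambda^k,\rho_k)),\qquad \mu^k=\lambda^k+\rho_kh(x^k),\qquad v^k=\nabla f(x^k)+w^k-x^k.$$

The characterization of the projection gives

$$\langle v^k+h'(x^k)^T\mu^k,\ z-w^k\rangle\ge0\quad\text{for all }z\in\Omega. \tag{5}$$

In both proofs, $k$ is large and runs along a subsequence on which $x^k\to x^*$. Then $w^k\to x^*$ and $v^k\to\nabla f(x^*)$. The letter $C$ denotes constants independent of $k$.

**Theorem 4.1.** *Assume that $h$ is affine, $S\ne\emptyset$ and $\{\rho_k\varepsilon_k^2\}$ is bounded. Then every limit point $x^*$ of `ALSPG` is feasible and stationary.*

*Proof.* Since $h$ is affine, (5) reads

$$\langle v^k,z-w^k\rangle+\langle\mu^k,h(z)-h(w^k)\rangle\ge0\quad\text{for all }z\in\Omega. \tag{6}$$

If the penalty parameters are bounded, (4) holds at all sufficiently late iterations, so $h(x^k)\to0$. Otherwise, take $z\in S$ and divide (6) by $\rho_k$; the limit is $-\|h(x^*)\|^2\ge0$. In both cases $x^*\in S$.

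Suppose that $\langle\nabla f(x^*),z-x^*\rangle<0$ for some $z\in S$. By (6), there is $\gamma>0$ such that

$$\langle\mu^k,h(w^k)\rangle\le-\gamma. \tag{7}$$

Since $h(w^k)\to0$ and $\lambda^k$ is bounded, this implies $\|\mu^k\|\to\infty$ and $\langle h(x^k),h(w^k)\rangle<0$. Therefore

$$\|h(x^k)\|^2+\|h(w^k)\|^2\le\|h(x^k)-h(w^k)\|^2\le C\varepsilon_k^2,$$

and $\|\mu^k\|\,\|h(w^k)\|\le C(\varepsilon_k+\rho_k\varepsilon_k^2)$ is bounded.

Passing to a further subsequence, let $\mu^k/\|\mu^k\|\to u$. Dividing (6) by $\|\mu^k\|$, we get $\langle u,h(z)\rangle\ge0$ for every $z\in\Omega$, and in particular for $z=w^k$. Hence

$$\langle\mu^k,h(w^k)\rangle\ge-\Big\|\frac{\mu^k}{\|\mu^k\|}-u\Big\|\,\|\mu^k\|\,\|h(w^k)\|\to0,$$

which contradicts (7). □

We say that the *error bound* holds at $x^*\in S$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,S)\le\kappa\|h(x)\|\quad\text{for all }x\in\Omega\text{ near }x^*. \tag{8}$$

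In Ref. 5, 6 the error bound makes the multipliers $\mu^k$ bounded. With the test (2) we obtain only $\|\mu^k\|=O(1+\rho_k\varepsilon_k)$, so the next proof constructs other multipliers at nearby feasible points.

**Theorem 4.2.** *Assume that $x^*$ is a feasible limit point of `ALSPG`, that (8) holds, and that $h'$ is Lipschitz near $x^*$. If $\rho_k^2\varepsilon_k^3\to0$, then $x^*$ is a KKT point.*

*Proof.* Let $V$ be a closed ball centered at $x^*$ on which both local hypotheses hold. For $z\in S\cap V$, Taylor's formula and (5) give

$$\langle v^k,z-w^k\rangle\ge\langle\mu^k,h(w^k)\rangle-C\|\mu^k\|\big(\varepsilon_k\|z-w^k\|+\|z-w^k\|^2\big). \tag{9}$$

Put $\chi_k=\|h(w^k)\|$ and $\pi_k=1+\rho_k\varepsilon_k$. Then $\chi_k\to0$ and $\|\mu^k-\rho_kh(w^k)\|\le C\pi_k$. Choose $z^k\in S$ with $\|z^k-w^k\|\le\kappa\chi_k$. Taking $z=z^k$ in (9), we obtain

$$\rho_k\chi_k^2\le C\pi_k\chi_k+C(\rho_k\chi_k+\pi_k)(\varepsilon_k+\chi_k)\chi_k.$$

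As $\varepsilon_k+\chi_k\to0$, it follows that $\rho_k\chi_k\le C\pi_k$ and $\|\mu^k\|\le C\pi_k$. We deduce that

$$\pi_k\varepsilon_k\to0\quad\text{and}\quad\pi_k^2\chi_k\to0. \tag{10}$$

The first limit follows from $(\rho_k\varepsilon_k^2)^2=\rho_k^2\varepsilon_k^3\cdot\varepsilon_k$. For the second, $\pi_k^2\chi_k\le4\chi_k$ when $\rho_k\varepsilon_k\le1$, and $\pi_k^2\chi_k\le C\pi_k^3/\rho_k\le8C\rho_k^2\varepsilon_k^3$ otherwise.

By (9), there is $C_0>0$ such that, for all $z\in S\cap V$,

$$\langle v^k,z-w^k\rangle\ge-C_0\pi_k\big(\chi_k+\varepsilon_k\|z-w^k\|+\|z-w^k\|^2\big). \tag{11}$$

Let $\hat z^k$ minimize

$$\Phi_k(z)=\langle v^k,z-w^k\rangle+2C_0\pi_k\|z-w^k\|^2$$

on $S\cap V$, and put $\ell_k=\pi_k\|\hat z^k-w^k\|$. We have $\Phi_k(\hat z^k)\le\Phi_k(z^k)\le C\pi_k\chi_k$. Multiplying by $\pi_k$ and using (11), we get

$$\ell_k^2-\pi_k\varepsilon_k\ell_k\le C\pi_k^2\chi_k.$$

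By (10), $\ell_k\to0$. Thus $\hat z^k\to x^*$, $\nabla\Phi_k(\hat z^k)\to\nabla f(x^*)$, and $\hat z^k$ is a local minimizer of $\Phi_k$ on $S$.

We finish with Clarke's exact penalization (Ref. 9). Near $\hat z^k$, the function $\Phi_k$ is Lipschitz with constant $\Gamma=\|\nabla f(x^*)\|+1$. Comparing a point of $\Omega$ with a nearest point of $S$ and using (8), we see that $\hat z^k$ is a local minimizer of $\Phi_k+\Gamma\kappa\|h\|$ on $\Omega$. So there is $\hat\mu^k$ with $\|\hat\mu^k\|\le\Gamma\kappa$ and

$$-\nabla\Phi_k(\hat z^k)-h'(\hat z^k)^T\hat\mu^k\in N(\hat z^k).$$

Since $N$ has a closed graph, any limit point of $\{\hat\mu^k\}$ is a multiplier for $x^*$. □

## 5 Counterexamples

Throughout this section $L$, $M$, $\sigma_{min}$ and $\sigma_{max}$ are arbitrary and fixed, and $\alpha\le0.1$. The value used in Ref. 1 is $\alpha=10^{-4}$.

### 5.1 A convex problem

When $\rho\sigma$ is large, the projection in `SPG` nearly minimizes the linearized penalty term on $\Omega$. We arrange that these minimizers lie on the face of $\Omega$ where $f$ is largest. The set is a smoothed cone over a polygon with infinitely many vertices. Akemann, Shell and Weaver (Ref. 10) showed that linear maps on cones over nonpolyhedral sets can fail to be open, and this is the geometry we exploit. As in the lower bounds of Ref. 11, we prescribe the iterates first and then fit the data.

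Fix $\zeta\in(10^{-1/2},1)$ and choose $p\in(0,1]$ with $10\zeta^{2+p}\ge1$. Define

$$\beta=0.98,\qquad q=\frac{0.9}{\beta},\qquad \theta=\beta^p,\qquad U=10\beta-9q=10\beta(1-q^2),$$

$$W=\frac{\theta^{1/2}(1-\beta)}{1-\beta\theta},\qquad \omega=\frac{9(1-\theta)}{U(\theta+W)}.$$

The first two coordinates of the iterates will be close, in alternating order, to

$$a_j=\beta^j(1-\theta^j),\qquad b_j=qa_j-(1-q^2)\omega(\beta\theta)^j.$$

Put $u_j=10a_{j+1}-9b_j$. Direct substitution gives

$$u_j=U\beta^j+O((\beta\theta)^j),\qquad 10b_{j+1}-9a_j=\omega UW(\beta\theta)^j. \tag{12}$$

Choose $J$ such that $\omega\theta^{J-1/2}\le1/2$ and, for $i\ge J$, both $u_i>0$ and $u_i\ge u_{i+1}+2^{-i}$. Define

$$H_i(t)=\int_0^t\min\{1,\max\{0,2^ir\}\}\,dr,\qquad \psi(u,\tau)=\omega(1-\theta)\sum_{i\ge J}\theta^{i-1/2}H_i(u-u_i\tau).$$

The series of gradients converges uniformly, so $\psi$ is convex and continuously differentiable on $\mathbb R^2$. Moreover, $0\le\psi_u\le1/2$, and $0\le\psi(u,\tau)\le\max\{u,0\}/2$ for $\tau\ge0$. The problem is

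$$\text{Minimize } x_3\ \text{ subject to }\ h(x)=\big(x_1-qx_2,\ \sqrt{1-q^2}\,x_2\big)=0,\ \ x\in\Omega, \tag{13}$$

$$\Omega=\{x\in\mathbb R^3\mid \psi(x_1,x_3)\le x_2,\ \ \psi(x_2,x_3)\le x_1,\ \ x_1+x_2\le1,\ \ 0\le x_3\le1\}.$$

The set $\Omega$ is compact. Its active gradients are linearly independent at every point, as Theorem 4.1 of Ref. 1 requires. Indeed, the first two constraints are simultaneously active only if $x_1=x_2=0$, and the $(x_1,x_2)$-parts of any two of the first three gradients are independent.

The feasible set is the segment from $(0,0,0)$ to $(0,0,1)$, and (8) holds on all of $\Omega$. The origin is the unique solution, and it is a KKT point with $\mu=0$.

Let $\xi=(1-q^2)\omega(1-\theta^{1/2})/4$. Let $B_j$ be the set of $x\in\Omega$ such that $(x_1,x_2)$ or $(x_2,x_1)$ is within $\xi(\beta\theta)^j$ of $(b_j,a_j)$ in the maximum norm. Since

$$\|h(x)\|^2=x_1^2-2qx_1x_2+x_2^2, \tag{14}$$

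we have $\|h(x)\|/\beta^j\to\sqrt{1-q^2}=0.395\ldots$ uniformly on $B_j$. So, for large $j$,

$$\beta^j/4\le\|h(x)\|_\infty\le\beta^j/2\quad\text{on }B_j. \tag{15}$$

**Lemma 5.1.** *There is $K\ge1$ with the following property for all large $j$. Assume that $x\in B_j$, $\|\lambda\|\le L$, $\sigma\ge\sigma_*:=\min\{1,\sigma_{min}\}$ and*

$$\rho\,(\beta^2\theta)^j\ge K. \tag{16}$$

*Let $w=P(x-\sigma\nabla\mathcal L(x,\lambda,\rho))$, $D^2=1+(U-q)^2$ and $E=\rho(1-q^2)\beta^{2j}/2$. Then:*

(a) *$w_3=1$ and $0.9x+0.1w\in B_{j+1}$;*

(b) *$\|w-x\|^2=D^2\beta^{2j}(1+o(1))+(1-x_3)^2$;*

(c) *$\mathcal L(x+t(w-x),\lambda,\rho)=E\,[(1-t)^2+15.04\,t^2+o(1)]$ for $t\in[0,1]$.*

*The terms $o(1)$ tend to zero as $j\to\infty$, uniformly in $x,\lambda,\sigma,\rho$ and $t$.*

*Proof.* The set $\Omega$ and the form (14) are symmetric in $x_1,x_2$, and the multiplier term will be used only through bounds. So we may assume that $(x_1,x_2)$ is the pair close to $(b_j,a_j)$. The gradient of $\mathcal L$ is

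$$g=\big(\rho(x_1-qx_2)+O(1),\ \rho(x_2-qx_1)+O(1),\ 1\big).$$

We look for the projection in the form $w=(u,\psi(u,1),1)$ with $u\in I_j=[u_j,u_j+2^{-j}]$. Such a point belongs to $\Omega$ for large $j$. It is the projection if

$$x-\sigma g-w=\nu\,\big(\psi_u(u,1),\,-1,\,\psi_\tau(u,1)\big)+\nu'(0,0,1),\qquad \nu,\nu'\ge0. \tag{17}$$

By (16), $\rho(\beta\theta)^j\ge\beta^{-j}\to\infty$. The second component of (17) defines

$$\nu=\sigma g_2-x_2+\psi(u,1)=\sigma\rho(1-q^2)\beta^j(1+o(1))>0.$$

The first component asks that $\psi_u(u,1)$ be equal to $Q(u):=(x_1-\sigma g_1-u)/\nu$. On $B_j$, the number $qx_2-x_1$ differs from $(1-q^2)\omega(\beta\theta)^j$ by at most $2\xi(\beta\theta)^j$. Hence, on $I_j$,

$$|\theta^{-j}Q(u)-\omega|\le\tfrac12\omega(1-\theta^{1/2})+o(1).$$

So $Q$ stays strictly between $\omega\theta^{j+1/2}$ and $\omega\theta^{j-1/2}$. These are the values of $\psi_u(\cdot,1)$ at the endpoints of $I_j$, and the intermediate value theorem provides $u$.

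The term $i=j+1$ of the series gives $-\psi_\tau(u,1)\ge\omega(1-\theta)\theta^{j+1/2}u_{j+1}$. Therefore the third component of (17) yields

$$\nu'=x_3-1-\sigma-\nu\psi_\tau(u,1)\ge\sigma\big[c_0\,\rho(\beta^2\theta)^j-1-1/\sigma_*\big],$$

where $c_0>0$ depends only on $\theta$. This is nonnegative for a suitable $K$, so $w$ is the projection.

Summing the geometric series, we find

$$\psi(u,1)=\omega(1-\theta)\sum_{i\ge j}\theta^{i-1/2}(u_j-u_i)+O(2^{-j})=\omega UW(\beta\theta)^j(1+o(1)).$$

By (12) and the definition of $u_j$,

$$0.9(b_j,a_j)+0.1(w_1,w_2)=(a_{j+1},b_{j+1})+o((\beta\theta)^j).$$

The first two coordinates of $0.9x+0.1w$ are thus within $(0.9\xi+o(1))(\beta\theta)^j$ of $(a_{j+1},b_{j+1})$. Since $\beta\theta\ge\beta^2>0.9$, this proves (a).

Finally, $\beta^{-j}(x_1,x_2)\to(q,1)$ and $\beta^{-j}(w_1,w_2)\to(U,0)$, which gives (b). These two vectors are orthogonal for the form (14), and their squared lengths in that form are $1-q^2$ and $U^2=15.04(1-q^2)$. The other two terms of $\mathcal L$ are bounded on $\Omega$, whereas $E\to\infty$ by (16). This gives (c). □

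**Theorem 5.2.** *Let $10^{-1/2}<\zeta<1$ and consider problem (13). Assume that the prescribed tolerances satisfy*

$$\zeta\varepsilon_{k-1}\le\varepsilon_k\le\varepsilon_{k-1}\quad(k\ge1),\qquad\varepsilon_k\to0,\qquad\eta_k/\varepsilon_k\to0.$$

*Then there are a nonempty open set $O\subset\Omega$ and a number $\bar\rho$ such that, if $x^0\in O$ and $\rho_1\ge\bar\rho$, algorithm `ALSPG` with the interpolation rule converges to $(0,0,1)$, the maximizer of $f$ on the feasible set. This holds for all admissible multipliers and initial spectral parameters. If $\varepsilon_0\ge1$, the set $O$ can be chosen inside any given neighborhood of the solution.*

*Proof.* Take $j_0$ large. Let $O$ be the set of points with

$$|x_1-b_{j_0}|<\xi(\beta\theta)^{j_0},\qquad|x_2-a_{j_0}|<\xi(\beta\theta)^{j_0},\qquad\max\{0,1-\varepsilon_0\}<x_3<1.$$

On $O$, the coordinates $x_1,x_2$ are small and positive, and their ratio is close to $q$. Hence $O\subset B_{j_0}$. If $\varepsilon_0\ge1$, we may also restrict $x_3$ to be small, which will give the last assertion.

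Number the `SPG` iterates consecutively through all the subproblems, giving $x^0$ the number $j_0$, and let $j_k$ be the number of $x^k$. Define

$$R_j=\big[D^2\beta^{2j}+0.9^{2(j-j_0)}(1-x_3^0)^2\big]^{1/2}.$$

The sequence $R_j/\beta^j$ is nonincreasing, and $R_{j_0}\le1.02\varepsilon_0$ for large $j_0$. Put $\gamma=0.9\beta^{j_0}/\varepsilon_0$, choose $k_0$ such that $\eta_k<\gamma\varepsilon_k/4$ for $k>k_0$, and set

$$\bar\rho=10^{k_0+1}K(\gamma\varepsilon_0)^{-2-p}.$$

We prove by induction along the run that Lemma 5.1 applies at every iterate and that every step has $t=0.1$ and decreases the current augmented Lagrangian. Suppose that this has been true up to the moment when iterate $j$ is examined in outer iteration $k$. By (a), this iterate belongs to $B_j$ and has $1-x_3=0.9^{j-j_0}(1-x_3^0)$.

Wherever the lemma applies, (b) with $\sigma=1$ shows that the left side of (2) at iterate $i$ lies between $0.99R_i$ and $1.01R_i$. In particular, $R_{j_l}\le1.02\varepsilon_l$ for $l<k$. If, in addition, (2) fails at iterate $i$ of outer iteration $l\le k$, then

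$$R_i>\frac{\varepsilon_l}{1.01}\qquad\text{and}\qquad\beta^{\,i-j_{l-1}}\ge\frac{R_i}{R_{j_{l-1}}}>\frac{\zeta}{1.01\cdot1.02}>0.3. \tag{18}$$

We first verify (16) at the current iterate. If $j>j_0$, then (18) at $i=j-1$ gives $\varepsilon_k/1.01<R_{j-1}\le1.02\varepsilon_0\beta^{j-1-j_0}$. Hence $\beta^j\ge\gamma\varepsilon_k$, and this also holds if $j=j_0$. In the same way, $\beta^{j_l}\ge\gamma\varepsilon_l$ for $l<k$.

For $1\le l<k$, (18) also gives $\beta^{j_l-j_{l-1}}>0.3\beta$. By (15),

$$\|h(x^l)\|_\infty>0.14\,\|h(x^{l-1})\|_\infty\qquad\text{and}\qquad\|h(x^l)\|_\infty\ge\gamma\varepsilon_l/4.$$

Thus (4) has failed whenever $k_0<l<k$, and $\rho_k\ge10^{k-1-k_0}\rho_1$. Consequently,

$$\rho_k(\beta^2\theta)^j=\rho_k(\beta^j)^{2+p}\ge10^{-1-k_0}\rho_1(\gamma\varepsilon_0)^{2+p}(10\zeta^{2+p})^k\ge K.$$

So the lemma applies at the current iterate.

Assume that (2) fails there. The values of $\mathcal L$ have decreased during the present call, so (c) and (18) give

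$$\phi\le\mathcal L(x^{k-1},\lambda^k,\rho_k)\le E\,(0.3^{-2}+o(1))\le12E.$$

The value at $t=1$ is $E(15.04+o(1))$, so the unit step is rejected. Along the search direction, $\mathcal L$ is a quadratic in $t$. By (c), its slope at zero is $E(-2+o(1))$ and its minimizer is $1/16.04+o(1)$. The interpolation rule therefore chooses $t_{new}=0.1$. The value there is $E(0.9604+o(1))$, while the right side of (3) is at least $E(0.98+o(1))$. This step is accepted and decreases $\mathcal L$, which completes the induction.

By (18), every subproblem ends after at most 60 steps. Since $R_{j_k}\le1.02\varepsilon_k\to0$, we have $j_k\to\infty$. Hence $x^k\to(0,0,1)$. □

### 5.2 A problem on a box

For $\gamma>0$, consider

$$\text{Minimize }\gamma x_2\ \text{ subject to }\ x_1-x_2^2=0,\ \ x\in\Omega=[0,4]\times[-1,1]. \tag{19}$$

If $x\in\Omega$, then $(x_2^2,x_2)$ is feasible, so (8) holds with $\kappa=1$. The objective is strictly monotone along the feasible arc, and the origin is not a KKT point.

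**Theorem 5.3.** *Let $\rho_1$ be sufficiently large and put $\delta_k=(\gamma/(10^{k-1}\rho_1))^{1/3}$ for $k\ge0$. Assume that $x^0=(1.5\delta_0^2,\delta_0)$ and*

$$2\delta_k^2\le\varepsilon_k\le\delta_k/\sigma_{min},\qquad\eta_k\le\delta_k^2/4\qquad(k\ge1).$$

*For all admissible multipliers and initial spectral parameters, the values $t_{new}\in[0.1t,0.9t]$ can be chosen so that `ALSPG`, applied to (19), converges to the origin with $\rho_k=10^{k-1}\rho_1$.*

*Proof.* We use the following observation. If $\bar t\le0.2$ satisfies (3) and no $t\in[5\bar t,1]$ does, the line search can end at $\bar t$. It suffices to halve $t$ until $t\le10\bar t$ and then take $t_{new}=\bar t$.

Consider an outer iteration with $\rho=\gamma/\delta^3$, where $\delta=\delta_k$. Write

$$x=(\delta^2X,\delta Y),\qquad Z=X-Y^2+\lambda\delta/\gamma,\qquad\Lambda=Y+Z^2/2.$$

Then $\mathcal L=\gamma\delta\Lambda+\text{constant}$, so (3) can be tested on $\Lambda$. The gradient in the original variables is

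$$g=\gamma\,(Z/\delta,\ 1-2YZ).$$

Below, $o(1)$ refers to $\delta\to0$ and is uniform in $|\lambda|\le L$ and $\sigma\ge\sigma_{min}$. Assume inductively that the call starts at

$$(X,Y)=(1.5\cdot10^{2/3},\,10^{1/3})+o(1)=(6.962\ldots,\ 2.154\ldots)+o(1).$$

There $4.8<\Lambda<4.9$ and $g_2=-9\gamma+o(1)$, so (2) fails.

*First iteration.* Since $g_1\to+\infty$, we have $d_1=-x_1$, while $d_2$ is bounded below by a positive constant. A bounded increase of $Y$ therefore takes $t=O(\delta)$ and changes $X$ by $o(1)$. Along this direction, $1-2YZ$ is less than $-0.05$ at $Y=2.6$ and greater than $0.2$ at $Y=2.61$. So there is a step $\bar t$, with $2.6<Y<2.61$, at whose endpoint

$$g_2=(x_2-\delta)/\sigma_{min}. \tag{20}$$

There $0.15<Z<0.21$ and $2.6<\Lambda<2.64$. The linear prediction of the change in $\Lambda$ is greater than $-4.2$, so (3) holds. For $t\in[5\bar t,1]$ we have $Y>4.3$ and $X<7$, hence $Z<-11$ and (3) fails. We let the line search end at $\bar t$.

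By (20), the left side of (2) exceeds $1.6\delta/\sigma_{min}$, so the call continues. For this step, $s=(O(\delta^3),\,\delta\,\Delta Y)$ with $0.44<\Delta Y<0.46$, and $y=(O(1/\delta),\,9\gamma+o(1))$. Thus $\langle s,y\rangle>0$ and $\langle s,s\rangle/\langle s,y\rangle\to0$. The next spectral parameter is $\sigma_{min}$.

*Second iteration.* Again $g_1\to+\infty$. By (20), the unit step leads exactly to $(0,\delta)$, where $Z=-1+o(1)$ and $\Lambda=1.5+o(1)$. The linear prediction of the change in $\Lambda$ is greater than $-1.5$, so this step is accepted. At the new point $g_1\to-\infty$, and (2) fails.

*Third iteration.* Now $d_1=4$ and $|d_2|\le2$. Along this direction, $X=4t/\delta^2$ and $|Y-1|\le\delta X/2$. For bounded $X$ we have $g_2=\gamma(3-2X)+o(1)$. Hence there is a step $\bar t$ at whose endpoint

$$g_2=0,\qquad(X,Y)=(1.5,1)+o(1). \tag{21}$$

There $\Lambda=1.125+o(1)$, and the linear prediction of the change is $-1.5+o(1)$. So (3) holds.

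For $t\in[5\bar t,1]$ we have $X\ge7.4$. Convexity of $x_2^2$ along the step gives $Y^2\le1+X/4$. Therefore $Z\ge4.5$, $|Y|\le Z$ and $\Lambda\ge Z^2/2-Z>5$. This exceeds the value at every iterate of the present call, so (3) fails for every $M$. We let the line search end at $\bar t$.

At the point (21), $g_1\to+\infty$ and $g_2=0$. The left side of (2) equals $x_1=(1.5+o(1))\delta^2\le\varepsilon_k$, so the call ends. We have $h(x^k)=(0.5+o(1))\delta_k^2>\eta_k$ and $h(x^k)/h(x^{k-1})=10^{-2/3}+o(1)>0.1$. Thus $\rho_{k+1}=10\rho_k$.

After rescaling, (21) is the induction hypothesis for the next call. The errors do not accumulate, because the second iteration always lands exactly at $(0,\delta_k)$. Hence $x^k\to0$. □

With $\varepsilon_k=2\delta_k^2$, this run has $\rho_k^2\varepsilon_k^3=8\gamma^2$. Since $\gamma$ is arbitrary, the hypothesis $\rho_k^2\varepsilon_k^3\to0$ of Theorem 4.2 cannot be replaced by any positive upper bound that is independent of the problem.

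**Corollary 5.4.** *Fix $\zeta\in(0,1)$ and consider all runs of `ALSPG` with tolerances of the form $\varepsilon_k=\varepsilon_0\zeta^k$.*

(a) *Limit points are stationary for all such runs on all feasible problems with affine $h$ if and only if $\zeta\le10^{-1/2}$.*

(b) *Feasible limit points that satisfy (8) are KKT points for all such runs on all problems with locally Lipschitz $h'$ if and only if $\zeta<10^{-2/3}$.*

*Proof.* Since $\rho_k\le10^{k-1}\rho_1$, sufficiency follows from Theorems 4.1 and 4.2. If $\zeta>10^{-1/2}$, Theorem 5.2 refutes both conclusions, because stationary points and KKT points of (13) are minimizers. If $10^{-2/3}\le\zeta\le10^{-1/2}$, apply Theorem 5.3 with $\varepsilon_0=2\delta_0^2$. Its hypothesis on $\varepsilon_k$ holds for large $\rho_1$, since $2\delta_k^2\le\varepsilon_k\le2\delta_0\delta_k$. □

## 6 Final Remarks

For arbitrary tolerances tending to zero, the regularity assumption of Ref. 1 cannot be replaced by an error bound, even on a box. Nor can it be replaced by convexity, an error bound and the existence of multipliers taken together. In both examples the projected gradient and the infeasibility tend to zero, so a final test based on these two quantities would report success.

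The remedy is to take $\varepsilon_k=\bar\varepsilon_k\min\{1,\rho_k^{-2/3}\}$ with $\bar\varepsilon_k\to0$. This meets the accuracy requirements of both theorems of Section 4.

The counterexamples are statements in exact arithmetic. They need a large initial penalty parameter, and the size required by our proofs grows as $\sigma_{min}$ decreases. They do not show that any of the experiments of Ref. 1 failed.

Two questions remain open. Theorem 5.3 selects the backtracking steps within the interval that the algorithm allows, and we do not know whether the interpolation rule also attains the exponent $2/3$. For affine constraints, we have not settled the case in which $\rho_k\varepsilon_k^2$ is unbounded but grows more slowly than every geometric sequence.
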